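\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\mc}{\mathcal}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{The price of re-establishing the folk theorem: any monitoring error below one half suffices in finite games with three or more players}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Le Treust and Lasaulce asked how much a mediator must signal to make the monitoring of a repeated game perfect or almost perfect, so that a folk theorem applies. We show that the folk theorem needs much less. Take a finite game with three or more players and finitely many private signals. If each player can estimate the actions of the others without bias, then every interior feasible and strictly individually rational payoff is a sequential equilibrium payoff for patient enough players. We use no mediator, cheap talk, public randomization, full support or genericity. Moreover, one strategy profile works for every correlation between the players' signals. The condition holds for every $\varepsilon$-perfect monitoring with $\varepsilon<1/2$, and this threshold is exact. For two or more players with arbitrary finite monitoring, a mediator whose own observation satisfies the condition restores the same payoffs over any channel of positive common-message capacity, at an arbitrarily small signalling rate.
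\end{abstract}

\section{Introduction}

What patient players can achieve in a repeated game depends on what they observe. With perfect monitoring \cite{FM}, or with a sufficiently informative public signal \cite{FLM}, the folk theorem describes their equilibrium payoffs. With noisy private signals, they may disagree on whether a deviation occurred and on what should be played next. Le Treust and Lasaulce \cite{LL} proposed to repair such a monitoring structure with a mediator, and measured the signalling needed to make it perfect or $\varepsilon$-perfect. In \cite{LL2} they obtained uniform equilibria in this way, under a constraint on the capacity.

Since the repair is made for the sake of equilibria, two questions remain. How small must $\varepsilon$ be for the folk theorem to hold? And what does it cost to restore the equilibrium payoffs, rather than the observations?

The known answers are partial. After the work of Piccione \cite{Pi} and of Ely and V\"alim\"aki \cite{EV} on the prisoner's dilemma, H\"orner and Olszewski \cite{HO} proved a folk theorem for general games as the noise vanishes. The precision they require depends on the game and on the target payoff. For a fixed noise level, there are results with public communication \cite{Co,KM}, and results for classes of games with conditionally independent signals \cite{Ma,Ya}. The closest work is that of Sugaya, who proved the folk theorem without communication for \emph{generic} monitoring with large signal sets. The published theorem \cite{Su} concerns two players, and a working paper \cite{SuWP} treats any number. These constructions rely on the joint law of the signals. A generic theorem also leaves undecided the structures usually built from communication channels, with their symmetries, erasures and impossible outputs.

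For three or more players, we prove the folk theorem under an explicit linear condition on each player's own channel. The joint law of the signals plays no role in the condition or in the strategies. The generic theorem for three or more players with large signal sets follows. So does the answer to the first question: every $\varepsilon<1/2$ suffices, whatever the payoffs, and $\varepsilon=1/2$ does not. The same construction shows that a well-informed mediator can restore the folk theorem at an arbitrarily small price, also for two players. Our results concern finite signal sets and interior payoffs, and the required patience depends on the players' channels.

Sec.~\ref{sec:model} gives the model. The main theorem is in Sec.~\ref{sec:main}, the threshold in Sec.~\ref{sec:half} and the mediated result in Sec.~\ref{sec:med}. Sec.~\ref{sec:pd} treats an example. The proofs are in the appendices.

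\section{System Model}\label{sec:model}

There are $K$ players, indexed modulo $K$. Player $i$ has a finite action set $A_i$ with $|A_i|\ge2$ and a payoff function $u_i$ on $A=\prod_iA_i$. A pure action is identified with its unit vector in $\R^{A_i}$, and $\mu_i$ is the uniform mixed action. As in \cite{LL}, a monitoring structure is a family of channels
\[
g_i:A\longrightarrow\Delta(S_i),
\]
where each $S_i$ is finite. A \emph{coupling} is a channel from $A$ to $\prod_iS_i$ whose marginals are the $g_i$.

At each stage the players choose actions and the signals are drawn from the coupling. Each player observes only her own action and signal. She may use private lotteries and remember their outcomes. She maximizes the expectation of $(1-\delta)\sum_{\tau\ge1}\delta^{\tau-1}u_i(a_\tau)$.

The minmax level of player $i$ is
\[
\underline v_i=\min_{\alpha_{-i}\in\prod_{j\ne i}\Delta(A_j)}\ \max_{a_i}u_i(a_i,\alpha_{-i}),
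\]
and the payoffs of the folk theorem are
\[
V=\{v\in\operatorname{int}\operatorname{conv}u(A):\ v_i>\underline v_i\ \text{for all } i\},
\]
with the interior taken in $\R^K$. Fix a profile $\alpha^{i,-}$ in which the others minmax $i$ and she plays a pure best reply $a_i^-$. Fix also a pure profile $\alpha^{i,+}$ that maximizes $u_i$, in which she plays $a_i^+$.

\section{Re-establishing the Folk Theorem without a Mediator}\label{sec:main}

\subsection{The Reading Condition}

Let $\mc D_k$ consist of the pure actions of player $k$, of $\mu_k$, and of the mixed actions $\alpha_k^{i,-}$. Put $\mc D=\prod_k\mc D_k$. Let $\mc N(\alpha)$ be the set of mixed profiles that differ from $\alpha$ in at most one coordinate.

\begin{definition}
Player $j$ \emph{reads} a set $\mc B$ of mixed profiles if there are maps $\chi_{jk}:A_j\times S_j\to\R^{A_k}$, for $k\ne j$, such that
\[
\E_\beta[\chi_{jk}(a_j,s_j)]=\beta_k\qquad\text{for all }\beta\in\mc B.
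\]
She satisfies the \emph{reading condition} if she reads $\mc N(\alpha)\cup\mc N(\alpha')$ for all $\alpha,\alpha'\in\mc D$ with $\alpha'\in\mc N(\alpha)$.
\end{definition}

The condition involves $g_j$ alone. We always take the coordinates of $\chi_{jk}$ to sum to one, which is achieved by adding a term of mean zero to one of them. We also put $\chi_{jj}=a_j$.

\begin{proposition}\label{prop:read}
Player $j$ satisfies the reading condition if, for each $a_j$, the laws $g_j(\cdot|a_j,a_{-j})$, $a_{-j}\in A_{-j}$, are linearly independent. If $|S_j|\ge2\sum_{k\ne j}|A_k|$, she satisfies it for almost every $g_j$.
\end{proposition}
\begin{IEEEproof}
Appendix~\ref{app:read}.
\end{IEEEproof}

\subsection{Main Result}

\begin{theorem}\label{th:main}
Let $K\ge3$, let every player satisfy the reading condition, and let $v\in V$. There is $\bar\delta<1$ such that, for each $\delta\in(\bar\delta,1)$, some strategy profile is a sequential equilibrium with payoff $v$ under every coupling of $(g_1,\dots,g_K)$.
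\end{theorem}
\begin{IEEEproof}
Appendix~\ref{app:main}.
\end{IEEEproof}

As in \cite{HO}, time is cut into blocks and player $i-1$ controls the continuation payoff of player $i$. He deducts from it an unbiased estimate of what she earned, which leaves her indifferent between her actions. For the continuation payoff to be feasible, this estimate must stay on one side of $v_i$ along \emph{every} history. When it strays, the others move to $\alpha^{i,+}$ or $\alpha^{i,-}$ and the estimate is replaced by a constant, so that she wants to play a best reply. The difficulty is that she can rarely exclude this event, and any positive probability of it destroys her indifference.

The switch of profile, the use of rare trembles, and the use of a player's own report to make incentives exact are ideas of Sugaya \cite{Su,SuWP}. Review phases are used as in \cite{Ma}, and reports are elicited by bets in the spirit of \cite{KM}. We add the following devices, none of which uses the coupling.
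\begin{itemize}
\item A short test, repeated in each round, cancels the residual incentive exactly. No single deviator can prevent the cancellation.
\item A player who cannot tell $\alpha^{i,+}$ from $\alpha^{i,-}$, for instance after a run of erasures, is given a choice that is optimal in both cases.
\item Her earnings are estimated by a witness who has not yet accused her, so the witnesses never need to agree.
\item Other players' errors are paid for by quadratic terms of mean zero, which she cannot manipulate.
\end{itemize}

\section{The Threshold for $\varepsilon$-Perfect Monitoring}\label{sec:half}

\begin{definition}[\cite{EV,LL}]
A channel $g_i$ is $\varepsilon$-perfect if $S_i$ has a partition $(T_i^a)_{a\in A}$ with $g_i(T_i^a|a)\ge1-\varepsilon$ for all $a$. A monitoring structure is $\varepsilon$-perfect if all its channels are.
\end{definition}

The definition allows any finite number of signals, some of which may carry no information.

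\begin{theorem}\label{th:half}
Let $K\ge3$. If $\varepsilon<1/2$, the conclusion of Theorem~\ref{th:main} holds for every game, every $\varepsilon$-perfect monitoring structure and every $v\in V$. For $\varepsilon=1/2$, there are a game, an $\varepsilon$-perfect structure and a point of $V$ that is not a Nash equilibrium payoff for any $\delta$.
\end{theorem}
\begin{IEEEproof}
Appendix~\ref{app:half}.
\end{IEEEproof}

Theorem~4 of \cite{LL} gives a one-shot mediator that achieves $1-\varepsilon=(1-x)(1-y)(1-z)$ from an $(x,y)$-coloring and a $z$-perfect channel. With three or more players, that mediator therefore restores the folk theorem as soon as this product exceeds $1/2$.

\section{Re-establishing the Folk Theorem with a Mediator}\label{sec:med}

Now let the $g_i$ be arbitrary. Following \cite{LL}, a non-strategic mediator observes $q$ through a channel $m:A\to\Delta(Q)$. At each stage he also chooses the input of a channel $f:X\to\Delta(\prod_iY_i)$, as a possibly random function of his past. Player $i$ receives $y_i$. The alphabets are finite, and the noise of $f$ is independent of everything else. The common-message capacity of $f$ is $\mc C_0=\max_{p\in\Delta(X)}\min_iI(X;Y_i)$. The reading condition for the mediator asks for estimators of every player's action that are functions of $q$.

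\begin{theorem}\label{th:med}
Let $K\ge2$. Suppose that the mediator satisfies the reading condition, as he does when $m$ is $\varepsilon$-perfect with $\varepsilon<1/2$, and that $\mc C_0>0$. Let $v\in V$ and $r_0>0$. For all $\delta$ close enough to $1$, there is a signalling scheme that uses $f$ in at most a fraction $r_0$ of the stages and under which $v$ is a sequential equilibrium payoff.
\end{theorem}
\begin{IEEEproof}
Appendix~\ref{app:med}.
\end{IEEEproof}

Under these assumptions the price of the folk theorem, meaning the infimum of the signalling rates that support $v$ for patient players, is zero.

The assumption $\mc C_0>0$ cannot be dropped. Take the two-player prisoner's dilemma with uninformative $g_i$ and $\mc C_0=0$. One player then learns nothing, so in equilibrium her opponent always defects, and hence so does she.

\section{Prisoner's Dilemma}\label{sec:pd}

Let $A_i=\{0,1\}$, where $1$ means cooperation, for example transmitting at low power, and let
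\begin{equation}\label{eq:pd}
u_i(a)=2\sum_{j\ne i}a_j-a_i.
\end{equation}
The minmax levels are $0$. The matrix of $u$ has eigenvalues $2K-3$ and $-3$, so the feasible set has full dimension.

Take $K=3$. Player $j$ observes the action of each opponent $k$ through a binary symmetric channel with error $y<1/2$ and output $s_{jk}$. Since $(s_{jk}-y)/(1-2y)$ has mean $a_k$, Theorem~\ref{th:main} applies. The same strategies are in equilibrium whether two observers of a player make independent errors or identical ones. The theorem still applies if observations are erased with a fixed probability less than one.

For comparison, suppose that the actions are uniform and i.i.d.\ and that the errors are independent. Reconstructing the actions then costs at least $H(a|a_j,s_j)=2h_2(y)$ bits per stage \cite{CT}. Relative to $H(a)=3$, the price of perfect monitoring is at least $0.31$ for $y=0.1$ and at least $0.64$ for $y=0.4$. In both cases all payoffs in $V$ are reached with no mediator.

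\section{Concluding Remarks}

With three or more players, the folk theorem needs only statistical identification of the actions. Accurate observation is unnecessary, and so is knowledge of how the observations are correlated. Two limitations remain. The proof of Theorem~\ref{th:main} uses a third player, and it does not cover two players without a mediator. It also uses gaps between finitely many posterior beliefs. It therefore does not cover continuous signals, and it gives no $\bar\delta$ that is uniform over all $\varepsilon$-perfect structures.

\appendices

\section{Proof of Proposition~\ref{prop:read}}\label{app:read}

Fix $a_j,\alpha,\alpha'$. Let $W\subset\R^{A_{-j}}$ be spanned by the product laws $\beta_{-j}$ with $\beta\in\mc N(\alpha)\cup\mc N(\alpha')$. Then $\dim W\le2\sum_{k\ne j}|A_k|$. The channel $g_j(\cdot|a_j,\cdot)$ defines a linear map from $W$ to $\R^{S_j}$. If this map is injective, the marginal on each $A_k$ factors linearly through it, which defines $\chi_{jk}(a_j,\cdot)$. This proves the first claim.

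Injectivity means that some minor, a polynomial in $g_j$, is nonzero. Suppose $|S_j|\ge\dim W$. The total mass is a nonzero linear form on $W$, so there are $|S_j|$ linear forms on $\R^{A_{-j}}$ that sum to the total mass and separate the points of $W$. Hence some minor does not vanish identically on the affine hull of the channels, and its zero set has measure zero. There are finitely many choices of $a_j,\alpha,\alpha'$.\hfill\IEEEQED

\section{Proof of Theorem~\ref{th:main}}\label{app:main}

Since $v\in V$, there are $\zeta>0$, an integer $p$ and, for each vector of signs $\sigma\in\{+1,-1\}^K$, a $p$-periodic sequence of pure profiles $a^\sigma(\tau)$ with mean payoff $U(\sigma)$, such that for all $i$
\begin{equation}\label{eq:slack}
\sigma_i(U_i(\sigma)-v_i)\ge4\zeta,\quad
\sigma_i(u_i(\alpha^{i,\sigma_i})-v_i)\ge4\zeta.
\end{equation}
Fix two distinct actions $a_k^0,a_k^1$ for each player $k$.

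We choose, in this order, small numbers $\gamma$ and $\theta\le\gamma$, a large integer $L$, a large odd integer $n$, and $\delta$ close to $1$. Put $T=pn^4$ and $\eta=1/n$. Asymptotic notation refers to $n\to\infty$ and is uniform over histories. \emph{Negligible} means $O(e^{-c\sqrt n})$ for some $c>0$.

\subsection{Sending bits}

To send a bit $b$, player $k$ plays $a_k^b$ for $n$ stages while the others play $a^0_{-k}$. A listener $j$ uses the estimators for $\mc N(a^0)\cup\mc N(a_k^1,a^0_{-k})$. Let $\xi_j$ be the coordinate $a_k^1$ of $\chi_{jk}$. Its mean is $\one\{a_k=a_k^1\}$ at any stage where at most one player deviates. Its average over the $n$ stages is denoted $\bar\xi_j$.

We also need a decoding that is exactly unbiased. At each stage the listener tosses a coin with success probability $\frac12+c'(\xi_j-\frac12)$, for a small constant $c'>0$. Let $\pi$ be the probability that the majority of the coins differs from $b$ when the sender complies. Put
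\[
\hat b=\frac{\text{majority}-\pi}{1-2\pi}\in\{-\kappa,1+\kappa\},
\]
where $\kappa=\pi/(1-2\pi)$ is negligible. For a function $F$ of $l$ bits, let $\hat F$ be its multi-affine extension, evaluated at the decoded values. We use three facts.
\begin{itemize}
\item[(a)] When at most one player deviates, the conditional law of a coin depends only on the sender's current action. So a listener cannot affect it, and $\E\hat F=F(b_1,\dots,b_l)$ when the senders comply.
\item[(b)] $\hat F$ is a combination of the values of $F$. Its weights sum to $1$, and their absolute values sum to $(1+2\kappa)^l$. If $l=n^{O(1)}$, the total negative weight is negligible.
\item[(c)] If the sender's expected payoff is nondecreasing in $\hat b$ whatever the earlier coins, then $a_k^1$ is optimal at each of the $n$ stages. If it is nonincreasing, $a_k^0$ is optimal.
\end{itemize}

\subsection{The test of player $k$}

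The test lasts $n$ stages, during which $k$ is prescribed $a_k^0$. Each $j\ne k$ draws a mixed action $\nu_j$ and plays it independently at every stage. The draw depends on whether $j$ \emph{accuses} $k$, a status defined in the protocol below.
\begin{itemize}
\item If not, $\nu_j=\bar\nu_j:=(1-\gamma)\mu_j+\gamma a_j^0$.
\item If so, $\nu_j=\mu_j$ with probability $1-\eta$. Otherwise $\nu_j=(1-\theta)\mu_j+\theta b$, with $b$ uniform in $A_j$.
\end{itemize}
Write $\nu$ and $\mu$ for the corresponding product laws on $A_{-k}$.

Each possible pair $(a_k,s_k)$ defines a posterior on $A_{-k}$ under the prior $\mu$. These posteriors have finitely many coordinate values. Fix a finite set of thresholds that avoids these values and separates any two of them. For small $\gamma$ there is $c_0>0$ with the following property: \emph{under every possible prior $\nu$, each posterior probability stays on the same side of each threshold as under $\mu$, at distance at least $c_0$.}

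The \emph{type} of $k$ is the sequence $t=(t_1,\dots,t_n)$ of her posteriors under $\mu$. Her \emph{bets} are the $O(n)$ bits
\[
\beta_{\tau,b,\rho}=\one\{t_\tau(b)>\rho\},
\]
where $b\in A_{-k}$ and $\rho$ is a threshold. They determine $t$.

Whatever actions she plays, the likelihood ratio of $\nu$ to $\mu$ is $\prod_\tau\sum_bt_\tau(b)\nu(b)/\mu(b)$. Hence the posterior odds of $\{\nu=\mu\}$ against $\{\nu\ne\mu\}$, computed as if all the others accused her, are a function $r(t)$ of her type. Call her \emph{free} if $r(t)\le e^{-\sqrt n}$, and \emph{bound} otherwise. Define a function $F_k$ of the bets by $F_k=r(t)$ if they encode a free type $t$, and $F_k=0$ otherwise.

The next lemma will show that a single player $i$ cannot make $k$ bound.

\begin{lemma}\label{lem:test}
For suitable $\gamma$ and $\theta$, and all $i\ne k$, there is $\varphi_{ki}:S_k\to\R$ with two properties.
\begin{enumerate}
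\item Its mean is $1$ whenever $k$ plays $a_k^0$ and each $j\notin\{i,k\}$ plays $\bar\nu_j$, whatever $a_i$ is.
\item For large $n$, if $k$ plays $a_k^0$ throughout her test and is bound, the average of $\varphi_{ki}$ over the test is at most $1/2$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Let $\bar g$ be the law of $s_k$ under $(a_k^0,\mu)$, and $g^{j,b}$ its law when $j$ switches to $b\in A_j$. On the support of $\bar g$, define the scores $h_{j,b}=g^{j,b}/\bar g-1$. They have mean zero under $\bar g$, and $\sum_bh_{j,b}=0$.

Let $\Delta=(\Delta_j)_{j\ne k}$, where each $\Delta_j\in\R^{A_j}$ has sum zero. Put
\[
h_\Delta=\sum_{j,b}\Delta_j(b)h_{j,b},\qquad
\Gamma\Delta=\big(\E_{\bar g}[h_\Delta h_{j,b}]\big)_{j,b}.
\]
Since $k$ reads $\mc N(a_k^0,\mu)$, we have $\E_{\bar g}[h_\Delta\chi_{kj}]=\Delta_j$. So $\langle\Delta,\Gamma\Delta\rangle=\E_{\bar g}h_\Delta^2>0$ for $\Delta\ne0$, and $\Gamma$ is injective.

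Let $\Phi(\alpha_i)$ be the mean of the vector of scores when $i$ plays $\alpha_i$ and the others play as in 1). Extend $\Phi$ linearly to $\R^{A_i}$. Suppose the coordinates of $\alpha_i$, possibly negative, sum to one. Put $\Delta_i=\alpha_i-\mu_i$, and $\Delta_j=\bar\nu_j-\mu_j$ for $j\notin\{i,k\}$. Since $K\ge3$, we have $\Delta\ne0$. Expanding the product law gives
\[
\Phi(\alpha_i)=\Gamma\Delta+O(\gamma\|\Delta\|),
\]
because each term of order two or more contains $\Delta_i$ at most once and its other factors $\Delta_j$ are $O(\gamma)$. For small $\gamma$ it follows that $\Phi(\alpha_i)\ne0$ for all such $\alpha_i$. Thus the sum of the coordinates vanishes on $\ker\Phi$, and it factors linearly through $\Phi$. This yields a linear combination $\varphi_{ki}$ of the scores that satisfies 1) and does not depend on $\theta$.

If $k$ is bound, compare $\mu$ with the profile in which only $j$ trembles, towards $b$. This gives
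\[
\prod_\tau\big(1+\theta h_{j,b}(s_{k,\tau})\big)\le n|A_j|e^{\sqrt n}.
\]
Since $\ln(1+z)\ge z-z^2$ for $|z|\le\frac12$, the average of $h_{j,b}$ is at most $\theta\|h_{j,b}\|_\infty^2+o(1)$. As $\sum_bh_{j,b}=0$, all these averages are $O(\theta)+o(1)$ in absolute value. A small $\theta$ now gives 2).
\end{IEEEproof}

\subsection{Estimators}

Every stage profile prescribed below belongs to a finite list independent of $n$, and lies in $\mc D$ or within $O(\gamma)$ of it. For $\alpha\in\mc D$ and $j\ne i$, the reading condition makes the laws of $(a_j,s_j)$ under $(a_i,\alpha_{-i})$, $a_i\in A_i$, linearly independent. Linear independence is an open property. So for small $\gamma$ we can fix, for each prescribed $\alpha_{-i}$, an estimator $\chi_{ji}$ whose mean is $a_i$ under every $(a_i,\alpha_{-i})$.

Define the losses
\[
d_i^\pm(b)=u_i(\alpha^{i,\pm})-u_i(b,\alpha_{-i}^{i,\pm})\ge0.
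\]
Let $C_0$ bound the absolute values of the payoffs, of the coordinates of all the estimators, and of their inner products with the vectors $u_i(\cdot,\alpha_{-i})$ and $d_i^\pm$. Put $C_1=4C_0+4\zeta$, and take $L>3K(\zeta+C_0)/\zeta$.

\subsection{The hint to player $k$}

Player $k-1$, the \emph{controller} of $k$, holds a sign $\sigma_k$. He draws $w=\sigma_k$ with probability $1-\eta$, and $w=-\sigma_k$ otherwise. For $n$ stages he plays $\bar\nu_{k-1}$ if $w=+$, and $\mu_{k-1}$ if $w=-$. The remaining opponents of $k$ play uniformly.

For a possible sequence of actions and signals of $k$, let $\ell_w>0$ be the product of the probabilities of her signals, given her actions and $w$. Put $d=d_k^-(a_k^+)$. If $d=0$, she plays $a_k^0$ and her \emph{option} is $o=1$. Suppose now that $d>0$, and put
\[
\Theta=\lambda\eta\ell_+-(1-\eta)d\ell_-.
\]
The ratio $(1-\eta)d\ell_-/(\eta\ell_+)$ depends only on how often each pair $(a_k,s_k)$ occurs, so it takes $n^{O(1)}$ values. Choose $\lambda\in[1,2]$ at distance at least $n^{-O(1)}$ from all of them. Then $|\Theta|\ge n^{-O(1)}(\ell_++\ell_-)$. So there is $M=n^{O(1)}$ such that, for every sequence,
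\begin{equation}\label{eq:gap}
M|\Theta|\ge C_0(\ell_++\ell_-),\qquad M\eta\ge C_0.
\end{equation}

Her option is $o=\one\{\Theta>0\}$. During the hint she follows a pure policy, found by backward induction, that maximizes $J=\sum\max(\Theta,0)$, where the sum is over her signal sequences. Let $J^*$ be the maximum. For any policy,
\[
\lambda\eta-J=\sum\min\big(\lambda\eta\ell_+,(1-\eta)d\ell_-\big).
\]
If she always plays $a_k^0$, the two laws of her one-stage signal differ by the reading condition, so $\sum\sqrt{\ell_+\ell_-}$ is exponentially small. Therefore
\begin{equation}\label{eq:J}
\lambda\eta-J^*\ \text{is nonnegative and negligible.}
\end{equation}

\subsection{The protocol}

A block consists of $L$ rounds and a closing phase. Player $j$ keeps the sign $\sigma_{j+1}$ fixed during the block, and starts it accusing nobody. A round has five steps.

\emph{Step 1: announcements.} Each $k$ in turn sends $\sigma_{k+1}$ and the set of players he accuses, as bits. A listener decodes by comparing $\bar\xi_j$ with $1/2$. Player $k+1$ then repeats the sign as he decoded it. A player $j\notin\{k,k+1\}$ keeps his own decoding of the sign if $|\bar\xi_j-\frac12|\ge\frac14$, and otherwise adopts the repeated bit. (Two confidence levels are a standard device for broadcast; see \cite{FWW}.)

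Each $j$ now holds a vector of signs $\hat\sigma$. His \emph{suspect}, if any, is the least $k$ whom he accuses and whom he heard every player outside $\{j,k\}$ accuse.

\emph{Step 2: tests.} Each player is tested in turn.

\emph{Step 3: hints.} Each player receives a hint in turn.

\emph{Step 4: play.} For $T$ stages, player $j$ plays as follows.
\begin{itemize}
\item If bound, he plays $a_j^+$ if his option is $1$, and $a_j^-$ otherwise.
\item If free with suspect $k$, he plays $\alpha_j^{k,\hat\sigma_k}$.
\item If free with no suspect, he plays $a_j^{\hat\sigma}(\tau)$.
\end{itemize}
If he has no suspect, he computes for each $k\ne j$
\begin{equation}\label{eq:review}
\hat U_{jk}=\frac1T\sum_\tau\big\langle\chi_{jk},u_k(\cdot,a_{-k}^{\hat\sigma}(\tau))\big\rangle,
\end{equation}
using the estimators for $\mc N(a^{\hat\sigma}(\tau))$. If $|\hat U_{jk}-U_k(\hat\sigma)|>\zeta$, he accuses $k$ in all later rounds of the block.

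\emph{Step 5: reports.} Each player in turn sends his option and then his bets.

In the \emph{closing phase} each player sends his \emph{record}. It contains the sign he holds, his draws $\nu_j$ and $w$, and his actions and signals outside Step~4. For each Step~4, it also contains the number of occurrences of each triple $(\tau\bmod p,a_j,s_j)$.

These rules apply after all histories, including a player's own deviations. A round lasts $T+O(n^2)$ stages and a record has $O(n^2)$ bits. The closing phase thus lasts $O(n^3)$ stages, and the block has a fixed length $N=LT+o(T)$.

\subsection{The account of player $i$}

Fix $i$, let $c=i-1$, and from now on write $\sigma$ for $\sigma_i$. We define several quantities for each round.

Put $e=1$ if all the others accuse $i$ at the start of the round, and $e=0$ otherwise. The \emph{witness} is $c$ if $e=1$, and otherwise the least $j\ne i$ who does not accuse her. The round is \emph{regular} if all $j\ne i$ are free, have no suspect and hold the same $\hat\sigma$.

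\emph{Earnings.} Let $\alpha_{-i}(\tau)$ be the mixed actions prescribed to the others at stage $\tau$, given their draws. Put
\[
z_\tau^j=\big\langle\chi_{ji},u_i(\cdot,\alpha_{-i}(\tau))\big\rangle.
\]
Here $\chi_{ji}$ is the estimator fixed for $\alpha_{-i}(\tau)$, except in Step~4 of a regular round, where it is the one used in (\ref{eq:review}). When the others comply, $u_i(a_\tau)-z_\tau^j$ has conditional mean zero whatever $i$ plays. Let $P$ be the sum of the witness's $z_\tau^j$ over Step~4, plus the sum of $z_\tau^c$ over the other steps.

\emph{Incentives.} The symbols $\nu,w,d,\lambda,M,J^*$ now refer to the test and the hint of $i$. Let $\hat o$, $\hat\beta$ and $\hat F_i$ be computed from $c$'s unbiased decoding of her report. Put
\begin{align*}
B={}&\sum_{\tau,b,\rho}\hat\beta_{\tau,b,\rho}\big(\one\{a_{-i,\tau}=b\}-\rho\big)\\
&-\sum_\tau\langle\chi_{ci},\bar B(\nu,\cdot)\rangle.
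\end{align*}
Here $\tau$ runs over her test. The number $\bar B(\nu,a_i)$ is the expected contribution of one stage to the first sum when the profile is $(a_i,\nu)$ and the bets are truthful. Put
\[
\omega=\one\{\nu=\mu\}-\one\{\nu\ne\mu\}\hat F_i.
\]
Summing over Step~4, let $\hat d^\pm=\sum\langle\chi_{ci},d_i^\pm\rangle$, and let $\hat n$ be the sum of the coordinates $a_i^+$ of $\chi_{ci}$. If $d=0$, put $G^\pm=-\hat d^\pm$. Otherwise put
\begin{align*}
G^-={}&-\one\{w=-\}\,\hat d^-+\one\{w=+\}\,\lambda\hat n-TJ^*,\\
G^+={}&-\hat o\,\hat d^++MT(\lambda\eta-J^*)\\
&-MT(1-\hat o)\frac{\lambda\eta}{1-\eta}\one\{w=+\}\\
&-MT\,\hat o\,\frac{(1-\eta)d}{\eta}\one\{w=-\}.
\end{align*}
Finally put $Y=B+e\,\omega\,G^\sigma$.

\emph{Errors.} Consider the following sequences $\psi_\tau$, each of length $l=n$ or $l=T$.
\begin{itemize}
\item[E1.] For each bit $b$ that a player $k\ne i$ is prescribed to send in Step~1, and each $j\notin\{i,k\}$: $\psi=\xi_j-b$.
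\item[E2.] For $i$'s announcement of $\sigma_{i+1}$, and each $j\notin\{i,i+1\}$: $\psi=\xi_j-\xi_{i+1}$.
\item[E3.] For the test of each $k\ne i$ whom no player other than $i$ accuses: $\psi=\varphi_{ki}-1$.
\item[E4.] In Step~4 of a regular round, for distinct $j,k\ne i$: $\psi$ is the summand in (\ref{eq:review}) minus $u_k(a^{\hat\sigma}(\tau))$.
\end{itemize}
Whether a sequence is on the list is determined before it starts. Its terms are bounded, and when the others comply they have conditional mean zero whatever $i$ plays. Let $\zeta_0=\min(\zeta,\frac15)$. An \emph{error} occurs if $|\sum\psi_\tau|>\zeta_0l$ for a listed sequence. Let $\Psi$ be the sum, over the list, of
\[
\frac{(\sum_\tau\psi_\tau)^2-\sum_\tau\psi_\tau^2}{\zeta_0^2l^2}
=\frac{2}{\zeta_0^2l^2}\sum_{\tau<\tau'}\psi_\tau\psi_{\tau'}.
\]
The right side shows that $\Psi$ is a sum of martingale differences. The left side shows that $\Psi\ge-O(1/n)$ always, and that $\Psi\ge1-O(1/n)$ if an error occurs.

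Let $H$ be the event that $\nu\ne\mu$ or $w\ne\sigma$. When $e=1$, its probability is $p_H=1-(1-\eta)^K$. Let $\mathrm{Dev}$ be the event that, during the $L$ rounds, some $j\ne i$ plays an action of prescribed probability zero. The \emph{account} of $i$ is
\begin{align*}
R={}&\sum_{\text{rounds}}\Big(P-Y+\sigma C_1T\big[e(\one_H-p_H)+L\Psi\big]\Big)\\
&+\sigma C_1LT\,\one_{\mathrm{Dev}}.
\end{align*}
We have $|R|=n^{O(1)}$. Moreover, $R$ is determined by $c$'s own history and the records of the players outside $\{i,c\}$. Indeed these determine all prescriptions to the players other than $i$. In Step~4 the prescriptions and estimators are $p$-periodic, so the counts suffice there.

\subsection{The protocol is optimal}

Fix a coupling. Let each player, independently at each stage, replace the prescribed action by a uniform one with a small probability. Take a limit point of the resulting beliefs as this probability tends to zero. These beliefs are consistent.

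\begin{lemma}\label{lem:inc}
Suppose that $i$ receives $\sum u_i(a_\tau)-R$, where the sum is over the $L$ rounds. For large $n$, the protocol is optimal for her after every private history. From the start of the block it gives her expected payoff $0$, and no strategy gives more, whatever the signs and the earlier history.
\end{lemma}
\begin{IEEEproof}
The others comply from now on. So she cannot affect the expectations of $\sum u_i-\sum P$, of $\Psi$, of $e(\one_H-p_H)$ or of $\one_{\mathrm{Dev}}$. From the start of the block, these expectations are all zero. She therefore maximizes $\E\sum Y$.

Condition on the complete history at the start of a round, which fixes $e$ and $\sigma$. We show that the protocol maximizes $\E Y$ at every stage of that round, and that the maximum at its start is $0$. The lemma then follows by backward induction over the rounds.

Until the closing phase, no opponent's action outside her test and her hint depends on what was drawn, played or observed in them. The probability of a history therefore factorizes. Given her private history, the following are independent:
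\begin{itemize}
\item $\nu$ together with the others' actions in her test;
\item the draw $w$;
\item the estimators of Step~4;
\item the coins tossed during her report.
\end{itemize}
The first two have the posteriors computed from her observations in the test and in the hint alone. The factorization also holds with trembles. The posteriors pass to the limit, because the others' actions in her test and her hint are fully mixed. We now go backwards through the round.

\emph{Bets.} Her conditional expectation of $Y$ is multi-affine in $(\hat o,\hat\beta)$. By (b), the derivatives of $\hat F_i$ are negligible, while $|G^\sigma|=n^{O(1)}$. Up to a negligible term, the derivative in $\hat\beta_{\tau,b,\rho}$ is thus her posterior probability of $\{a_{-i,\tau}=b\}$ minus $\rho$. This posterior is an average, over $\nu$, of one-stage posteriors. So the derivative is positive if $t_\tau(b)>\rho$ and negative otherwise, whatever the other decoded values. By (c), truthful bets are optimal.

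With truthful bets and $e=1$, fact (a) shows that the conditional mean of $\omega$ is
\[
\bar\omega=\frac{r(t)}{1+r(t)}-\frac{r(t)\one\{\text{free}\}}{1+r(t)}.
\]
This is zero if she is free and positive if she is bound. After her test she therefore maximizes $e\bar\omega\,\E G^\sigma$. If $e=0$ or she is free, all choices between her test and her bets are optimal.

It remains to check that the behavior of a bound player maximizes $\E G^\sigma$, with value $0$ before the hint. If $d=0$, this holds because $a_i^+$ has zero loss for both signs. Suppose $d>0$.

\emph{Case $\sigma=-$.} The option does not enter $G^-$. Weighted by the probability of her observations in the hint, the gain from playing $b$ at one stage of Step~4 is
\[
-(1-\eta)\ell_-d_i^-(b)+\lambda\eta\ell_+\one\{b=a_i^+\}.
\]
Its maximum is $\max(\Theta,0)$, attained by $a_i^+$ if $o=1$ and by $a_i^-$ if $o=0$. A policy in the hint thus yields $T(J-J^*)$.

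\emph{Case $\sigma=+$.} The derivative in $\hat o$ of her conditional expectation of $G^+$ is
\[
-\E[\hat d^+\mid\text{her history}]+\frac{MT\,\Theta}{(1-\eta)\ell_++\eta\ell_-}.
\]
By (\ref{eq:gap}), the second term is at least $C_0T\ge|\hat d^+|$ in absolute value. So sending $o$ is optimal, whatever she learned about the noise in Step~4. Given this, $a_i^+$ is optimal in Step~4 if $o=1$, and every action is optimal if $o=0$. A policy in the hint then yields
\[
MT\Big(\sum o\,\Theta-J^*\Big)=MT(J-J^*).
\]

In both cases the prescribed policy is optimal after every history of the hint, and its value is $0$. With truthful bets, each stage of her test contributes zero to $\E B$, whatever she plays. Her actions in Step~1 and in the others' tests, hints and reports change none of these expectations.
\end{IEEEproof}

\subsection{The account stays on one side of the target}

\begin{lemma}\label{lem:sign}
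For large $n$, every history of the $L$ rounds satisfies $\sigma(R-LTv_i)\ge2\zeta LT$.
\end{lemma}
\begin{IEEEproof}
For each round put
\[
W=\sigma(P-Y-Tv_i)+C_1Te\one_H.
\]
Since $p_H=O(1/n)$,
\[
\sigma(R-LTv_i)=\sum W+C_1LT\Big(\sum\Psi+\one_{\mathrm{Dev}}\Big)-o(T).
\]
The term $B$ and the part of $P$ outside Step~4 are $o(T)$.

Suppose $e=1$. If $\nu\ne\mu$, then $\omega G^\sigma$ is negligible. If $\nu=\mu$, then $\omega=1$, and $\hat o$ may be replaced by $0$ or $1$ at a negligible cost. The definitions of $G^\pm$, together with $M\eta\ge C_0$ and (\ref{eq:J}), give
\begin{equation}\label{eq:G}
-\sigma\omega G^\sigma\ge
\begin{cases}
\sigma\hat d^\sigma-o(T)&\text{outside }H,\\
-2C_0T-o(T)&\text{on }H.
\end{cases}
\end{equation}
Hence $W\ge-3C_0T-o(T)$ in every round, whether $e=0$ or $e=1$. If an error or $\mathrm{Dev}$ occurs, the total is at least $(C_1-3C_0)LT-o(T)$, which suffices.

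Suppose that neither occurs. We show by induction that no $j\ne i$ ever accuses anyone except $i$. Assume this at the start of a round.

By E1, each $j\ne i$ decodes correctly every bit sent in Step~1 by a player other than $i$, with $|\bar\xi_j-\frac12|\ge\frac14$. By E2, a player who keeps his own decoding of the sign announced by $i$ agrees with $i+1$, and any other player adopts the bit of $i+1$. So all $j\ne i$ hold the same $\hat\sigma$, and $\hat\sigma_i=\sigma$. They all have suspect $i$ if $e=1$, and no suspect if $e=0$. By E3 and Lemma~\ref{lem:test}, they are all free.

If $e=1$, they play $\alpha_{-i}^{i,\sigma}$ and make no new accusation. The coordinates of $\chi_{ci}$ sum to one, so the part of $P$ from Step~4 equals $Tu_i(\alpha^{i,\sigma})-\hat d^\sigma$. Outside $H$, (\ref{eq:G}) and (\ref{eq:slack}) give $W\ge4\zeta T-o(T)$. On $H$ the same bound follows from the choice of $C_1$.

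If $e=0$, the round is regular, and by E4 no $j\ne i$ accuses a player other than $i$. This completes the induction. In such a round, the part of $P$ from Step~4 is $T\hat U_{ji}$, where $j$ is the witness. Either $|\hat U_{ji}-U_i(\hat\sigma)|\le\zeta$, so that $W\ge3\zeta T-o(T)$, or the witness starts to accuse $i$. The second case occurs at most $K-1$ times. The total is therefore at least
\[
3\zeta(L-K)T-3KC_0T-o(T),
\]
which exceeds $2\zeta LT$ by the choice of $L$.
\end{IEEEproof}

\subsection{The equilibrium}

To allow for discounting, number the stages of the block from $1$ and put
\[
R_\delta=R-\sum_\tau(1-\delta^{\tau-1})z_\tau^c,
\]
where the sum is over the $L$ rounds. Then $\sum\delta^{\tau-1}u_i-R_\delta$ differs from $\sum u_i-R$ by martingale differences, so Lemma~\ref{lem:inc} applies to it.

Given his own history, $c$ regards $R_\delta$ as a function of the records of the players outside $\{i,c\}$. On bit strings that correspond to no history, he gives it the value $LT(v_i+2\zeta\sigma)$. Let $\hat R_\delta$ be the multi-affine extension, evaluated at what he decodes in the closing phase. By (a), $i$ cannot affect its law during that phase, and its mean is $R_\delta$ when the others comply.

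At a closing stage with sender $k$, use the estimators for sending bits and put
\[
z_\tau=\langle\chi_{ck},u_i(\cdot,a_{-k}^0)\rangle
+2C_0\one\{k\ne i\}\big(1-\chi_{ci}[a_i^0]\big),
\]
where $[a_i^0]$ denotes that coordinate. The mean of $u_i(a_\tau)-z_\tau$ is at most zero, and it is zero when $i$ complies. Let
\[
Z_i=\hat R_\delta+\sum_{\text{closing}}\delta^{\tau-1}z_\tau-(v_i+\zeta\sigma)\sum_{\tau=1}^N\delta^{\tau-1}.
\]
This is a function of $c$'s private history. By Lemma~\ref{lem:sign} and (b), at $\delta=1$ we have $\sigma Z_i\ge\zeta LT-o(T)$ on every history. Fix $n$ large. There are finitely many histories and $Z_i$ is continuous in $\delta$. So for all $\delta$ close to $1$,
\[
\frac{(1-\delta)\,\sigma Z_i}{2\zeta\delta^N}\in[0,1].
\]
At the end of the block, $c$ reverses $\sigma_i$ with this probability, and a new block begins.

Assign to $i$ the continuation value $v_i+\zeta\sigma_i'$, where $\sigma_i'$ is her next sign. Her payoff from the start of the block is then
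\begin{align*}
&(1-\delta)\E\Big[\sum_{\tau\le N}\delta^{\tau-1}u_i(a_\tau)-Z_i\Big]+\delta^N(v_i+\zeta\sigma)\\
&\quad=v_i+\zeta\sigma+(1-\delta)\E\Big[\sum_{\tau\le N}\delta^{\tau-1}u_i(a_\tau)\\
&\hspace{9em}-\hat R_\delta-\sum_{\text{closing}}\delta^{\tau-1}z_\tau\Big].
\end{align*}
The protocol maximizes the last expectation after every private history. From the start of a block it makes this expectation zero, whatever the signs. So the assigned values are the true ones, and no deviation within one block is profitable. Payoffs are bounded and discounted, so no deviation is profitable.

Let the initial signs be independent and uniform. The payoff is then exactly $v$. The coupling entered neither the strategies nor the choice of $\gamma,\theta,L,n,\bar\delta$.\hfill\IEEEQED

\section{Proof of Theorem~\ref{th:half}}\label{app:half}

If $\varepsilon<1/2$, the stochastic matrix $\big(g_j(T_j^b|a)\big)_{a,b\in A}$ is strictly diagonally dominant, hence invertible. Every function of $a$ is therefore the mean of a function of $s_j$. So $j$ reads the set of all profiles, and Theorem~\ref{th:main} applies. The same argument gives the reading condition for an $\varepsilon$-perfect mediator.

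For $\varepsilon=1/2$, take the game (\ref{eq:pd}). Let each player observe the action profile with $a_1$ replaced by an independent fair coin. This structure is $\frac12$-perfect. The action of player $1$ affects no signal, so she always defects in any Nash equilibrium. The sum of the equilibrium payoffs is then at most $(2K-3)(K-1)$. But $V$ contains points whose sum is arbitrarily close to $(2K-3)K$.\hfill\IEEEQED

\section{Proof of Theorem~\ref{th:med}}\label{app:med}

We use the construction of Appendix~\ref{app:main}, with the mediator as the controller and the only witness of every player. He holds all the signs and has at most one suspect, none at the start of a block. He accuses exactly his suspect. The players make no accusations.

Since $\mc C_0>0$, each player $k$ has two inputs that give different laws to $y_k$. Some function $\xi_k$ of $y_k$ has mean $0$ under the first and $1$ under the second, whatever the players do. The round is changed as follows.
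\begin{itemize}
\item In Step~1, the mediator sends the signs and his suspect to each player in turn, repeating each bit $n$ times. A player adopts what he decodes, and reads an invalid name as no suspect.
\item In the test and the hint of $k$, the mediator replaces all her opponents, and the two inputs for $k$ are his actions. Her posteriors and likelihoods are computed from $y_k$. All players are prescribed $a^0$ in Steps~1--3.
\item In Step~4 the players act as before. If the mediator has no suspect, he computes (\ref{eq:review}) from $q$ and the true signs. The least $k$ who fails this review, if any, is his suspect for the rest of the block.
\item In Step~5 and in the closing phase, the mediator is the listener. The records include the outputs of $f$ in Steps~1--3.
\end{itemize}

Lemma~\ref{lem:test} holds without a third player. The two scores are opposite, say $h$ and $-h$, and $h\ne0$. Under $\bar\nu$ the mean of $h$ is $\gamma\E_{\bar g}h^2$, whatever the players do. Take $\varphi_{ki}=h/(\gamma\E_{\bar g}h^2)$. The proof of property 2) is unchanged.

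In the account of $i$, put $e=1$ when she is the mediator's suspect, and $p_H=1-(1-\eta)^2$. A round is regular if the mediator has no suspect and all $j\ne i$ are free, have no suspect and hold the true signs. List E1 for the mediator's bits to the players $j\ne i$, list E3 for each $k\ne i$ who is not his suspect, and list E4 for his estimates of the players $k\ne i$. Omit E2. Every estimator of a player's action now belongs to the mediator, so only his reading condition is used. The account is determined by his history and the records of the players other than $i$.

The proof of Lemma~\ref{lem:inc} is unchanged. Indeed, the other players ignore the outputs of $f$ during the test and the hint of $i$ until the closing phase, and her signals $s_i$ in those steps say nothing about the inputs.

In Lemma~\ref{lem:sign}, suppose that neither an error nor $\mathrm{Dev}$ occurs. Then the players $j\ne i$ decode the mediator correctly and are free, and none of them becomes his suspect. The same bounds on $W$ hold, with at most one round in which $i$ fails the review. The equilibrium is then built as before, with the mediator reversing the signs.

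Outside Steps~1--3 the mediator leaves the input of $f$ fixed, and its outputs are ignored. He thus uses the channel in $O(n)$ stages of each round, whose length is at least $pn^4$. This fraction is below $r_0$ for large $n$.\hfill\IEEEQED

\end{document}
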